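# Half the Dimension: Unbiased Newton Estimation from a Finite Window in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Second-order federated learning (FL) over wireless channels estimates the Newton direction from a short window of noisy aggregated gradients. The GP-FL algorithm samples the Hessian from a Gaussian posterior with the aim of making this estimate unbiased. This paper asks how small any method can make the bias when the window holds $r$ gradient differences. For quadratic losses in dimension $d$ with condition number $\kappa$, we show that an unbiased estimator exists over ideal links if and only if $r\ge d/2$. For shorter windows, the smallest worst-case relative bias is $1/T_{2r+1}(\frac{\kappa+1}{\kappa-1})$, where $T_n$ is the Chebyshev polynomial. This value is correct up to a factor polynomial in $r$ and $\kappa$ in every dimension $d>2r$, and it is exact as $d\to\infty$. The converse covers adaptive estimators with noiseless data and unrestricted variance. The Chebyshev value is attained by an explicit non-adaptive estimator at every signal-to-noise ratio. The unavoidable bias therefore comes from the window rather than from the channel.

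## I. Introduction

In federated learning (FL), a parameter server (PS) trains a model from gradients that clients compute on their own data. Over a wireless uplink, the clients can transmit at the same time and let the channel add their gradients [2]. This technique, called over-the-air computation (AirComp), makes each round cheap and leaves the PS with a noisy global gradient.

### A. Second-Order Learning from Noisy Aggregates

Newton-type methods reduce the number of rounds, but local Hessians are too large to transmit. Hamidi, Bereyhi, Asaad and Poor [1] therefore let the PS infer the curvature from its last $r$ gradient differences. They observe that passing noisy gradients through a quasi-Newton formula biases the resulting direction. Their algorithm, GP-FL, fits a Gaussian model to the window, draws a Hessian from the posterior, and inverts it. Sampling is preferred to the posterior mean in order to avoid bias.

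### B. Motivation and Contributions

This design raises a question: *does a finite window admit an unbiased estimator of the Newton direction, and if not, how small can the bias be?* Bias is the part of the error that averaging over independent windows cannot remove.

Let $\varepsilon_n=1/T_n(\frac{\kappa+1}{\kappa-1})$. With $r$ noiseless differences, the Chebyshev iteration has relative error $\varepsilon_{r+1}$, and with $d$ differences the direction can be computed exactly. We show that, as far as bias is concerned, each difference is worth two. Our contributions are as follows.

- We give an estimator with bias $\varepsilon_{2r+1}$ at every noise level. It uses non-adaptive steps and $\mathcal O(rd)$ operations (Theorem 1).
- We show that $\lceil d/2\rceil$ noiseless differences admit a bounded, exactly unbiased estimator, although a whole block of the Hessian is never observed. Over the air, the same window makes the bias arbitrarily small (Theorem 2).
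- We prove matching converses. No window with $r<d/2$ admits an unbiased estimator, and $\varepsilon_{2r+1}$ is the exact minimax bias in high dimension (Theorem 3).

These results concern bias alone. We do not claim faster training than GP-FL.

### C. Related Works

Gaussian models of the Hessian were developed in [3], [4]. The bias caused by inverting a subsampled or sketched Hessian is corrected in [5], [6], where one has access to the data matrix. Products of independent Hessian estimates give an unbiased estimate of a truncated Neumann series [7]. Truncating an iteration at a random time removes its bias [8], but then no short window bounds the number of products. The reciprocal of a positive Gaussian mean has an unbiased estimator with infinite variance [9].

For a quadratic loss, a gradient difference is a matrix-vector product. Lower bounds for solving linear systems from such products are classical for deterministic methods [10]. For randomized methods, they appear in [11] and most recently in [12], [13]. They bound the error of the output, which says nothing about its mean. Spectra with matching moments are standard hard instances in this model [14]. They give observations whose laws are *close*, and an estimator with large variance can exploit any remaining difference. Our converse constructs ensembles whose observations have *equal* laws.

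Two ingredients of Theorem 1 are known. Moment doubling for symmetric matrices underlies Gauss quadrature [15], and Gaussian noise can be cancelled in expectation by imaginary noise [16]. To our knowledge, the threshold $d/2$ and the converse are new. The tools used to prove them are credited where they appear.

### D. Notation

Vectors and matrices are boldface, $\mathrm i=\sqrt{-1}$, and $\mathbf e_i$ is a coordinate vector. The transpose $(\cdot)^{\mathsf T}$ involves no conjugation, while $(\cdot)^{\mathsf H}$ does. We write $\|\mathbf x\|_{\mathbf H}^2=\mathbf x^{\mathsf T}\mathbf H\mathbf x$.

### E. Organization

Section II formulates the problem. Sections III and IV construct estimators for short and long windows. Section V gives the converse, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Observation Model

**Assumption 1 (Quadratic loss).** The global loss $f:\mathbb R^d\to\mathbb R$ is quadratic. Its Hessian lies in $\mathcal H=\{\mathbf H=\mathbf H^{\mathsf T}:\lambda\mathbf I\preceq\mathbf H\preceq L\mathbf I\}$, where $0<\lambda<L$ are known and $\kappa=L/\lambda$.

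These losses belong to the class considered in [1], so our lower bounds apply to that class too.

Let $\boldsymbol\theta$ be the current model and $\mathbf g=\nabla f(\boldsymbol\theta)$. The Newton direction is $\mathfrak d=-\mathbf H^{-1}\mathbf g$. A *window of length* $r\ge1$ consists of the aggregates at the points $\boldsymbol\theta+\mathbf w_j$, $j=0,\dots,r$, with $\mathbf w_0=\mathbf 0$. The zero-forcing receiver of [1] delivers

$$\tilde{\mathbf g}_j=\mathbf g_j+\sigma_j\boldsymbol\nu_j,\qquad \mathbf g_j=\mathbf g+\mathbf H\mathbf w_j, \tag{1}$$

where the $\boldsymbol\nu_j$ are independent real standard Gaussian vectors. The level $\sigma_j$ is set by the channel and the local gradient norms, and the PS knows it. We assume that it stays bounded for bounded steps. The links are *ideal* when all $\sigma_j=0$.

### B. Bias of a Window Estimator

A *window estimator* chooses each step from its earlier observations and an independent random seed, and then outputs $\hat{\mathfrak d}$. Apart from measurability, we require only that $\sup_{\mathbf H\in\mathcal H}\mathbb E\|\hat{\mathfrak d}\|<\infty$ for each $\mathbf g$.

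**Definition 1 (Minimax bias).** The bias of an estimator is

$$\mathsf b=\sup_{\mathbf H\in\mathcal H,\ \mathbf g\ne\mathbf 0}\frac{\|\mathbb E\hat{\mathfrak d}-\mathfrak d\|_{\mathbf H}}{\|\mathfrak d\|_{\mathbf H}} .$$

Its infimum over all window estimators with ideal links is $\mathsf B(r,d)$.

The squared ratio is the fraction of the optimality gap left after the mean step. Lower bounds on $\mathsf B$ also hold over the air, because an estimator with ideal links can simulate (1) when all clients have the same loss.

*Remark 1.* GP-FL estimates the direction at the last point of its window. That direction is $\mathfrak d-\mathbf w_r$, so the two tasks have the same error vector. The window must contain all information about the loss, so earlier rounds that influence the choice of points count toward $r$.

*Remark 2.* Posterior sampling does not give an unbiased direction. Let $\hat{\mathbf B}$ have independent Gaussian entries with positive variances, and let $\tilde{\mathbf g}\neq\mathbf 0$. Condition on all columns of $\hat{\mathbf B}$ but the first. By Cramer's rule, the first entry of $\hat{\mathbf B}^{-1}\tilde{\mathbf g}$ is almost surely a nonzero constant divided by a nondegenerate Gaussian variable. Hence $\mathbb E\|\hat{\mathbf B}^{-1}\tilde{\mathbf g}\|=\infty$, and the sampled direction has no mean.

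### C. The Chebyshev Polynomial

Throughout the paper,

$$n=2r+1,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \varepsilon_n=\frac{2q^n}{1+q^{2n}} .$$

Define the polynomial $p$ of degree $2r$ by

$$1-xp(x)=\varepsilon_n\,T_n\!\left(\frac{L+\lambda-2x}{L-\lambda}\right). \tag{2}$$

The right side has modulus at most $\varepsilon_n$ on $[\lambda,L]$. Since $n$ is odd, it equals $1$ at only one real point, $x=0$, where its derivative is negative. Thus $p>0$ on $\mathbb R$, and

$$p(x)=c\prod_{j=1}^r\big((x-\alpha_j)^2+\beta_j^2\big) \tag{3}$$

for some $c>0$ and real $\alpha_j,\beta_j$.

## III. Short Windows: Estimation over the Air

We first remove the effect of the channel on the mean, following [16].

**Lemma 1 (Imaginary noise).** Let the steps be bounded and non-adaptive. Put $\check{\mathbf g}_j=\tilde{\mathbf g}_j+\mathrm i\sigma_j\boldsymbol\xi_j$, with independent standard Gaussian vectors $\boldsymbol\xi_j$. Conditional on the steps, every polynomial $\Psi$ satisfies

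$$\mathbb E\,\Psi(\check{\mathbf g}_0,\dots,\check{\mathbf g}_r)=\Psi(\mathbf g_0,\dots,\mathbf g_r).$$

*Proof.* Condition also on the noise levels. The entries of the vectors $\check{\mathbf g}_j-\mathbf g_j$ are then independent and circularly symmetric, so every nonconstant monomial in them has mean zero. ∎

Each gradient difference can now supply one quadratic factor of (3).

> **Algorithm 1: Window estimator with bias $\varepsilon_{2r+1}$**
>
> **Input:** window length $r$, step scale $h>0$, coefficients in (3).
>
> 1. Draw $\mathbf v_1,\dots,\mathbf v_r$ independently and uniformly from $\{\pm1\}^d$. Collect (1) with $\mathbf w_j=h\mathbf v_j$.
> 2. Form $\check{\mathbf g}_0,\dots,\check{\mathbf g}_r$ as in Lemma 1, and set $\mathbf x=-c\,\check{\mathbf g}_0$.
> 3. For $j=1,\dots,r$, set $\mathbf z_j=(\check{\mathbf g}_j-\check{\mathbf g}_0)/h-\alpha_j\mathbf v_j$ and $\mathbf x\leftarrow\mathbf z_j(\mathbf z_j^{\mathsf T}\mathbf x)+\beta_j^2\mathbf x$.
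> 4. Return $\hat{\mathfrak d}=\operatorname{Re}\mathbf x$.

**Theorem 1.** In every dimension and at every noise level, Algorithm 1 has finite variance, mean $-p(\mathbf H)\mathbf g$, and bias $\varepsilon_{2r+1}$.

*Proof.* The final $\mathbf x$ is a polynomial in Gaussian variables with bounded coefficients, so its variance is finite. By Lemma 1, we may compute its mean with $\mathbf g_j$ in place of $\check{\mathbf g}_j$. Then $\mathbf z_j=(\mathbf H-\alpha_j\mathbf I)\mathbf v_j$. The matrices $\mathbf z_j\mathbf z_j^{\mathsf T}+\beta_j^2\mathbf I$ are independent, with means $(\mathbf H-\alpha_j\mathbf I)^2+\beta_j^2\mathbf I$. This gives the mean. Finally,

$$\mathfrak d-\mathbb E\hat{\mathfrak d}=(\mathbf I-\mathbf Hp(\mathbf H))\,\mathfrak d,$$

and (2) gives the bias. ∎

*Remark 3.* For a twice continuously differentiable loss, $(\mathbf g_j-\mathbf g_0)/h\to\nabla^2f(\boldsymbol\theta)\mathbf v_j$ as $h\to0$. The formula for the mean therefore holds in this limit without the quadratic assumption.

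*Remark 4.* The variance of Algorithm 1 can be exponential in $r$. With ideal links and adaptive steps, the same mean is available at a moderate variance. Draw one sign vector $\mathbf v$, use the window to obtain $\mathbf H\mathbf v,\dots,\mathbf H^r\mathbf v$, and set

$$\mathbf z=\sqrt c\,\prod_{j=1}^r\big(\mathbf H-(\alpha_j+\mathrm i\beta_j)\mathbf I\big)\mathbf v,\qquad \hat{\mathfrak d}=-\operatorname{Re}(\mathbf z\mathbf z^{\mathsf H})\,\mathbf g .$$

The matrix $\mathbf N=\mathbf H^{1/2}\operatorname{Re}(\mathbf z\mathbf z^{\mathsf H})\mathbf H^{1/2}$ is positive semidefinite, with mean $\mathbf Hp(\mathbf H)\preceq2\mathbf I$ and trace at most $2d$. Hence $\mathbb E\mathbf N^2\preceq4d\,\mathbf I$ and $\mathbb E\|\hat{\mathfrak d}\|_{\mathbf H}^2\le4d\,\|\mathfrak d\|_{\mathbf H}^2$.

## IV. Long Windows: Removing the Bias

Let $r=\lceil d/2\rceil$. Draw a Haar orthogonal matrix $\mathbf Q$, use its first $r$ columns as steps, and write

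$$\mathbf Q^{\mathsf T}\mathbf H\mathbf Q=\begin{bmatrix}\mathbf A&\mathbf B^{\mathsf T}\\ \mathbf B&\mathbf C\end{bmatrix},\qquad \mathbf A\in\mathbb R^{r\times r}. \tag{4}$$

Over ideal links, the PS sees $\mathbf Q,\mathbf A,\mathbf B$ but not $\mathbf C$. Let $\mathcal F$ be either the class of smooth functions of $(\mathbf Q,\mathbf A,\mathbf B)$ or the class of polynomials in them. Let $\mathcal M$ be the vector space of functions on $\mathcal H$ of the form $\mathbf H\mapsto\mathbb E\,\phi(\mathbf Q,\mathbf A,\mathbf B)$ with $\phi\in\mathcal F$.

**Lemma 2 (Multiplication by the Hessian).** For either choice of $\mathcal F$, the space $\mathcal M$ is closed under multiplication by polynomials in the entries of $\mathbf H$.

*Proof.* See Appendix A. ∎

**Theorem 2.** Let $2r\ge d$.

(i) Over ideal links, there is a non-adaptive estimator with $\mathbb E\hat{\mathfrak d}=\mathfrak d$ and $\|\hat{\mathfrak d}\|\le C(d,\lambda,L)\|\mathbf g\|$ for all $\mathbf H\in\mathcal H$ and all $\mathbf g$.

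(ii) At every noise level and for every $\varepsilon>0$, there is a non-adaptive estimator with finite variance and bias at most $\varepsilon$.

*Proof.* We use only $\lceil d/2\rceil$ steps. Computing the volume of the ellipsoid $\{\mathbf x:\|\mathbf H\mathbf x\|\le1\}$ in polar coordinates gives

$$\frac1{\det\mathbf H}=\mathbb E\|\mathbf H\mathbf Q\mathbf e_1\|^{-d}=\mathbb E\big(\|\mathbf A\mathbf e_1\|^2+\|\mathbf B\mathbf e_1\|^2\big)^{-d/2}.$$

The last bracket is at least $\lambda^2$, so the integrand agrees with a globally smooth function on all possible observations. By Lemma 2, every entry of $\mathbf H^{-1}=\operatorname{adj}(\mathbf H)/\det\mathbf H$ lies in the smooth space $\mathcal M$. Thus $\mathbf H^{-1}=\mathbb E\,\boldsymbol\Phi(\mathbf Q,\mathbf A,\mathbf B)$ for a smooth matrix function $\boldsymbol\Phi$. The possible observations form a compact set, and $\hat{\mathfrak d}=-\boldsymbol\Phi\mathbf g$ proves (i).

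For (ii), choose a polynomial $\bar p$ with $|1-x\bar p(x)|\le\varepsilon$ on $[\lambda,L]$. The polynomial space $\mathcal M$ contains the constants, so $\bar p(\mathbf H)=\mathbb E\boldsymbol\Phi$ for a polynomial $\boldsymbol\Phi$. Given $\mathbf Q$, the vector $-\boldsymbol\Phi\mathbf g$ is a polynomial in $\mathbf g_0,\dots,\mathbf g_r$. Evaluate it at the $\check{\mathbf g}_j$, take the real part, and apply Lemma 1. ∎

For example, when $d=2$ the observed blocks are scalars $A$ and $B$. The construction then gives

$$\operatorname{tr}\mathbf H^{-1}=2\,\mathbb E\left[\frac1A+\frac B{A^2}\arctan\frac BA\right]$$

from a single gradient difference.

## V. Converse and Window Analysis

### A. Invisible Ensembles

**Definition 2 (Invisible measure).** A finite signed measure $\mu$ on $\mathcal H$ is *invisible* if $\int e^{\mathrm i\operatorname{tr}(\mathbf S\mathbf H)}\,d\mu(\mathbf H)=0$ for every real symmetric $\mathbf S$ of rank at most $2r$.

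**Lemma 3 (Adaptive windows).** If $\mu$ is invisible, then $\int\mathbb E\hat{\mathfrak d}\;d\mu(\mathbf H)=\mathbf 0$ for every fixed $\mathbf g$ and every window estimator with ideal links.

*Proof.* See Appendix B. ∎

We build such measures on the extremal points of (2),

$$x_i=\frac{L+\lambda}2-\frac{L-\lambda}2\cos\frac{i\pi}n,\qquad i=0,\dots,n.$$

Let $\omega_0=\omega_n=1/n$, and let $\omega_i=2/n$ otherwise. The even-indexed weights sum to one, and so do the odd-indexed weights. Discrete orthogonality of cosines gives

$$\sum_{i=0}^n(-1)^i\omega_i\,x_i^j=0,\qquad j=0,\dots,2r. \tag{5}$$

For nonnegative integers $\mathbf k=(k_0,\dots,k_n)$, put $|\mathbf k|=\sum_ik_i$. Let $P_{\mathbf k}$ be the law of a Haar-rotated symmetric matrix of size $2|\mathbf k|$ in which the eigenvalue $x_i$ has multiplicity $2k_i$.

**Lemma 4 (Deleting a double eigenvalue).** If all $k_i\ge1$, then $\sum_i(-1)^i\omega_iP_{\mathbf k-\mathbf e_i}$ is invisible.

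*Proof.* See Appendix C. ∎

In words, delete one double eigenvalue from a fixed spectrum, choosing it at random with the even weights or with the odd weights. The window has exactly the same law in the two cases. The closest results we know are the spline formulas for compressions of unitarily invariant matrices [17].

### B. Converse Results

**Theorem 3.** Let $n=2r+1$.

(i) If $d>2r$, then

$$\frac{\varepsilon_n}{2\kappa(n+3)^6}\le\mathsf B(r,d)\le\varepsilon_n .$$

(ii) If $d\ge4r+2$, then

$$\mathsf B(r,d)\ge\varepsilon_n\max\left\{\frac1{4r+1},\ 1-32\sqrt{\frac{n\ln d}d}\right\}.$$

*Proof.* The upper bound is Theorem 1. The lower bounds are proved in Appendix D. ∎

The three theorems together give the following answers.

**Corollary 1.** Over ideal links, an unbiased estimator of the Newton direction exists if and only if $r\ge d/2$. At any noise level, the bias can be made arbitrarily small if and only if $r\ge d/2$.

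**Corollary 2.** Let $0<\varepsilon<\varepsilon_1$. At any noise level, the shortest window that allows bias at most $\varepsilon$ in every dimension is

$$r_\varepsilon=\left\lceil\frac{\operatorname{arccosh}(1/\varepsilon)}{2\ln(1/q)}-\frac12\right\rceil .$$

*Proof.* By Theorems 1 and 3(ii), a window suffices in every dimension exactly when $\varepsilon_{2r+1}\le\varepsilon$. Now use $1/\varepsilon_n=\cosh(n\ln(1/q))$. ∎

### C. Window Lengths in Practice

For large $\kappa$ and small $\varepsilon$, we have $r_\varepsilon\approx\frac14\sqrt\kappa\ln(2/\varepsilon)$, which is half the number of Chebyshev iterations. Table I evaluates the formulas at the window length used in [1].

**Table I. Worst-case relative bias for $r=20$.**

| $\kappa$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|
| Chebyshev iteration, $\varepsilon_{21}$ | 0.030 | 0.49 | 0.92 |
| Minimax value as $d\to\infty$, $\varepsilon_{41}$ | 0.00053 | 0.15 | 0.74 |

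For large models, no prior, kernel or sampling rule can improve on the second row.

## VI. Conclusion

We determined when a finite window of aggregated gradients admits an unbiased Newton direction. The threshold is half the dimension. Below it, the bias decays at twice the Chebyshev exponent, with an exact constant in high dimension, and this value is attained at every noise level.

Three questions remain open. We have not found the exact value of $\mathsf B(r,d)$ for finite $d>2r$. The estimator of Theorem 2(i) is defined through a fundamental solution, and we do not know an efficient form of it. Finally, the least variance compatible with a given bias over a noisy channel is unknown.

## Appendix A: Proof of Lemma 2

Put $m=d-r\le r$, so that $\mathbf B\in\mathbb R^{m\times r}$. Since $\mathbf H$ is not random, $H_{ab}\,\mathbb E\phi=\mathbb E[H_{ab}\phi]$. By (4), $H_{ab}$ is linear in $(\mathbf A,\mathbf B,\mathbf C)$, with coefficients polynomial in $\mathbf Q$. It therefore suffices to show that

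$$\mathbb E[C_{ij}\phi]\in\mathcal M\quad\text{for all }\phi\in\mathcal F\text{ and }i,j\le m. \tag{6}$$

We integrate by parts on the orthogonal group, in the manner of Stein's identity. For $\mathbf K\in\mathbb R^{m\times r}$, replace $\mathbf Q$ by $\mathbf Qe^{t\boldsymbol\Omega}$, where

$$\boldsymbol\Omega=\begin{bmatrix}\mathbf 0&-\mathbf K^{\mathsf T}\\ \mathbf K&\mathbf 0\end{bmatrix}.$$

The derivatives at $t=0$ are

$$\dot{\mathbf Q}=\mathbf Q\boldsymbol\Omega,\qquad \dot{\mathbf A}=\mathbf B^{\mathsf T}\mathbf K+\mathbf K^{\mathsf T}\mathbf B,\qquad \dot{\mathbf B}=\mathbf C\mathbf K-\mathbf K\mathbf A .$$

For $\psi\in\mathcal F$, Haar invariance shows that $\mathbb E\psi$ has derivative zero. Every term in the chain rule belongs to $\mathcal F$, except the one containing $\mathbf C\mathbf K$. Taking $\mathbf K=\mathbf e_i\mathbf e_l^{\mathsf T}$ and writing $\partial_{kl}=\partial/\partial B_{kl}$, we get

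$$\mathbb E\sum_{k=1}^mC_{ik}\,\partial_{kl}\psi\in\mathcal M,\qquad i\le m,\ l\le r. \tag{7}$$

Because $m\le r$, we can form the square matrix $\boldsymbol\partial=(\partial_{kl})_{k,l\le m}$ of commuting operators. This is where $2r\ge d$ is used. Apply (7) to $\operatorname{adj}(\boldsymbol\partial)_{lj}\psi$ and sum over $l\le m$. Since $\boldsymbol\partial\operatorname{adj}(\boldsymbol\partial)=\det(\boldsymbol\partial)\mathbf I$, we obtain

$$\mathbb E[C_{ij}\det(\boldsymbol\partial)\psi]\in\mathcal M .$$

All observations satisfy $\|\mathbf B\|\le L$. So (6) follows once we solve $\det(\boldsymbol\partial)\psi=\phi$ on this set with $\psi\in\mathcal F$.

*Polynomial case.* Give polynomials in $\mathbf B$ the inner product in which differentiation by a variable is adjoint to multiplication by it. Then $\det(\boldsymbol\partial)$ is adjoint to multiplication by a nonzero homogeneous polynomial. That multiplication is injective, so $\det(\boldsymbol\partial)$ maps onto the homogeneous polynomials of each degree. Apply this to each coefficient of $\phi$ as a polynomial in $(\mathbf Q,\mathbf A)$.

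*Smooth case.* By the Malgrange–Ehrenpreis theorem [18, Theorem 7.3.10], every nonzero differential operator with constant coefficients has a distributional fundamental solution. Multiply $\phi$ by a smooth compactly supported function of $\mathbf B$ that equals one on $\|\mathbf B\|\le L$. Convolve the product, in $\mathbf B$, with a fundamental solution of $\det(\boldsymbol\partial)$. The result is smooth in all variables and solves the equation. ∎

## Appendix B: Proof of Lemma 3

Taking $\mathbf S=\mathbf 0$ shows that $\mu$ has total mass zero. Up to a scalar, $\mu=P-P'$ for probability measures $P,P'$.

For $\mathbf V,\mathbf W\in\mathbb R^{d\times r}$, we have $\operatorname{tr}(\mathbf V^{\mathsf T}\mathbf H\mathbf W)=\operatorname{tr}(\mathbf S\mathbf H)$, where $\mathbf S=(\mathbf W\mathbf V^{\mathsf T}+\mathbf V\mathbf W^{\mathsf T})/2$ has rank at most $2r$. Hence $\mathbf H\mathbf W$ has the same law under $P$ and $P'$ for every fixed $\mathbf W$.

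We show by induction on $r$ that this last property gives equal transcript laws for every deterministic adaptive rule. The case $r=0$ is trivial. The first step $\mathbf w_1$ is fixed, so $\mathbf y=\mathbf H\mathbf w_1$ has the same law under both measures. Let $P_{\mathbf y},P'_{\mathbf y}$ be the conditional laws of $\mathbf H$. For fixed $\mathbf V',\mathbf W'\in\mathbb R^{d\times(r-1)}$, equality of the laws of $(\mathbf y,\mathbf H\mathbf W')$ gives

$$\int e^{\mathrm i\operatorname{tr}(\mathbf V'^{\mathsf T}\mathbf H\mathbf W')}\,d(P_{\mathbf y}-P'_{\mathbf y})=0\quad\text{for almost every }\mathbf y .$$

Outside one null set, this holds for all rational $\mathbf V',\mathbf W'$, and by continuity for all real ones. The induction hypothesis therefore applies to $P_{\mathbf y},P'_{\mathbf y}$ and the remaining $r-1$ steps.

Conditioning on the seed extends the conclusion to randomized rules. Thus $\hat{\mathfrak d}$ has the same law under $P$ and $P'$. Since $\sup_{\mathbf H}\mathbb E\|\hat{\mathfrak d}\|<\infty$, Fubini's theorem completes the proof. ∎

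## Appendix C: Proof of Lemma 4

The matrices have size $d=2(|\mathbf k|-1)\ge2n$. Let $\boldsymbol\Lambda_i$ be diagonal with the spectrum given by $\mathbf k-\mathbf e_i$, and let $\mathbf G\in\mathbb R^{d\times2r}$ be standard Gaussian.

For a small symmetric $\mathbf S_0\in\mathbb R^{2r\times2r}$, a row of $\mathbf G$ with eigenvalue $x$ contributes $\det(\mathbf I-x\mathbf S_0)^{-1/2}$ to the moment generating function. Hence

$$\mathbb E\,e^{\frac12\operatorname{tr}(\mathbf S_0\mathbf G^{\mathsf T}\boldsymbol\Lambda_i\mathbf G)}=\det(\mathbf I-x_i\mathbf S_0)\prod_{j=0}^n\det(\mathbf I-x_j\mathbf S_0)^{-k_j}.$$

Only the first factor depends on $i$, and it is a polynomial in $x_i$ of degree at most $2r$. By (5), the signed sum of these functions vanishes. Differentiating at zero gives, for every $\ell\ge0$,

$$\sum_i(-1)^i\omega_i\,\mathbb E\big[(\mathbf G^{\mathsf T}\boldsymbol\Lambda_i\mathbf G)^{\otimes\ell}\big]=0. \tag{8}$$

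Write $\mathbf G=\mathbf U\mathbf R$ with $\mathbf R=(\mathbf G^{\mathsf T}\mathbf G)^{1/2}$. The frame $\mathbf U$ is Haar distributed and independent of $\mathbf R$. Put $\mathbf X_i=\mathbf U^{\mathsf T}\boldsymbol\Lambda_i\mathbf U$, and let $\mathcal L$ be the map $\mathbf X\mapsto\mathbf R\mathbf X\mathbf R$ on symmetric matrices. Then (8) reads

$$\mathbb E[\mathcal L^{\otimes\ell}]\ \sum_i(-1)^i\omega_i\,\mathbb E[\mathbf X_i^{\otimes\ell}]=0 .$$

Almost surely, $\mathcal L$ is self-adjoint and positive definite for the trace inner product. So $\mathbb E[\mathcal L^{\otimes\ell}]$ is positive definite, and the signed sum of the moments of the $\mathbf X_i$ vanishes at every order. The $\mathbf X_i$ are bounded, so the signed sum of their characteristic functions vanishes too.

Finally, a symmetric $\mathbf S$ of rank at most $2r$ equals $\mathbf U_0\mathbf S_0\mathbf U_0^{\mathsf T}$ for some orthonormal frame $\mathbf U_0\in\mathbb R^{d\times2r}$ and some symmetric $\mathbf S_0$. Under $P_{\mathbf k-\mathbf e_i}$, the variable $\operatorname{tr}(\mathbf S\mathbf H)$ has the law of $\operatorname{tr}(\mathbf S_0\mathbf X_i)$. This proves the lemma. ∎

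## Appendix D: Proof of Theorem 3

The quantity $\mathsf B(r,d)$ is nondecreasing in $d$. Indeed, an estimator can be run on $\mathbf H\oplus\lambda\mathbf I$ and $\mathbf g\oplus\mathbf 0$, and the extra output coordinates dropped. We may therefore work in any convenient dimension up to $d$.

Fix an estimator with bias $\mathsf b$ and a unit vector $\mathbf g$. Put

$$F(\mathbf H)=\mathbf g^{\mathsf T}\mathbf H^{-1}\mathbf g,\qquad \delta(\mathbf H)=\mathbf g^{\mathsf T}(\mathfrak d-\mathbb E\hat{\mathfrak d}).$$

The Cauchy–Schwarz inequality and Lemma 3 give

$$|\delta|\le\mathsf b\,F,\qquad \int\delta\,d\mu=-\int F\,d\mu\quad\text{for every invisible }\mu. \tag{9}$$

### 1) Part (ii): one deletion

Let $\rho=\sum_i\omega_i/x_i$. By (2), $1/x_i=p(x_i)+(-1)^i\varepsilon_n/x_i$. With (5), this gives $\sum_i(-1)^i\omega_i/x_i=\varepsilon_n\rho$.

When $2|\mathbf k|$ is the working dimension, define $\Delta(\mathbf k)=|\mathbf k|\int\delta\,dP_{\mathbf k}$. Rotation invariance gives $|\mathbf k|\int F\,dP_{\mathbf k}=\sum_ik_i/x_i$, so

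$$|\Delta(\mathbf k)|\le\mathsf b\sum_ik_i/x_i. \tag{10}$$

If $|\mathbf k|$ is larger by one and all $k_i\ge1$, then Lemma 4 and (9) give

$$\sum_i(-1)^i\omega_i\,\Delta(\mathbf k-\mathbf e_i)=-\sum_i(-1)^i\omega_i\Big(\sum_j\frac{k_j}{x_j}-\frac1{x_i}\Big)=\varepsilon_n\rho. \tag{11}$$

Take $\mathbf k=(1,\dots,1)$, so that the working dimension is $2n$. Since $\sum_i\omega_i=2$ and $\sum_j1/x_j\le n\rho$, (10) and (11) yield $\varepsilon_n\rho\le\mathsf b(2n-1)\rho$. This is the first bound in (ii).

### 2) Part (ii): many deletions

We now sum (11) along a path from a mostly even spectrum to a mostly odd one. Assume $32\sqrt{n\ln d/d}<1$, as otherwise there is nothing to prove. Set

$$D=\lfloor d/(2n)\rfloor,\qquad u=\lceil3\sqrt{D\ln d}\,\rceil,\qquad s=D-2u,\qquad M=ns .$$

Since $D\ge d/(4n)$ and $u\le4\sqrt{D\ln d}$, we have

$$4u/D\le32\sqrt{n\ln d/d}<1. \tag{12}$$

In particular, $\sqrt s\le u\le s$.

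Start from the integer vector with entries $k_i^0=n\omega_i(s+u)$. An *even deletion* subtracts $\mathbf e_i$, where the even index $i$ is drawn independently with probability $\omega_i$. Odd deletions are defined in the same way. Let $\mathbf k^{(t)}$ result from $t$ even and $M-t$ odd deletions. Its entries sum to $nD$, so we work in dimension $2nD\le d$. Set $\Delta=0$ on vectors with a negative entry.

If $\mathbf k'$ results from $t$ even and $M-1-t$ odd deletions, then

$$\mathbb E\Delta(\mathbf k^{(t+1)})-\mathbb E\Delta(\mathbf k^{(t)})=\mathbb E\sum_i(-1)^i\omega_i\,\Delta(\mathbf k'-\mathbf e_i). \tag{13}$$

The event $k_i'\le0$ requires at least $(1+u/s)M\omega_i$ deletions at index $i$. Since $M\omega_i\ge s$, the Chernoff bound gives it probability at most $e^{-u^2/(3s)}\le d^{-3}$. Hence all $k'_i\ge1$ with probability at least $1-d^{-2}$.

On that event, the sum in (13) equals $\varepsilon_n\rho$. Otherwise, (10) bounds its modulus by $2\mathsf b\,n(s+u)\rho\le\mathsf b\,d\rho$. Summing over $t$ gives

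$$\mathbb E\Delta(\mathbf k^{(M)})-\mathbb E\Delta(\mathbf k^{(0)})\ge ns\rho\big[(1-d^{-2})\varepsilon_n-\mathsf b/d\big]. \tag{14}$$

Next we bound the two endpoints. For each $i$, one of $k_i^{(0)}$ and $k_i^{(M)}$ equals $n\omega_i(s+u)$. The other has mean $n\omega_iu$ and standard deviation at most $\sqrt{n\omega_is}\le n\omega_iu$, so its mean modulus is at most $2n\omega_iu$. By (10), the left side of (14) is at most $\mathsf b\,n(s+3u)\rho$. Using $s\le d$, we conclude that

$$\frac{\mathsf b}{\varepsilon_n}\ge\frac{s-1}{s+3u+1}\ge1-\frac{3u+2}D\ge1-\frac{4u}D .$$

Together with (12), this proves (ii).

### 3) Part (i)

We work in dimension $n=2r+1$, where rank at most $2r$ means singular. Write $\mathbf H=(L-\lambda)(\mathbf X+\tau\mathbf I)$ with $\tau=1/(\kappa-1)$. All integrals below are over $\mathbf 0\prec\mathbf X\prec\mathbf I$.

Let $\boldsymbol\partial$ now have entries $\partial/\partial X_{ii}$ on the diagonal and $\frac12\partial/\partial X_{ij}$ off it, and put $\mathcal D=\det\boldsymbol\partial$. Then $\mathcal De^{\operatorname{tr}(\mathbf S\mathbf X)}=\det(\mathbf S)\,e^{\operatorname{tr}(\mathbf S\mathbf X)}$. The symmetric Cayley identity [19] states that, for index sets with $|I|=|J|=k$,

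$$\det(\boldsymbol\partial_{I,J})(\det\mathbf X)^a=\pm\gamma_k(a)(\det\mathbf X)^{a-1}\det\mathbf X_{I^c,J^c},\qquad \gamma_k(a)=\prod_{j=0}^{k-1}\Big(a+\frac j2\Big). \tag{15}$$

The sign depends only on $I,J$ and is positive when $I=J$.

*An invisible measure.* We use a Rodrigues formula of the kind introduced by Herz [20]. Let $\chi=\det\mathbf X\,\det(\mathbf I-\mathbf X)$. The Leibniz rule, the expansion of the determinant of a sum into minors, and (15) give

$$\mathcal D\chi^{a+1}=\chi^aJ_a,$$

where $J_a$ is a polynomial in $a$ and $\mathbf X$. For $a>n$, we can integrate by parts without boundary terms. Since $n$ is odd, every $\phi$ that is smooth near the closed domain satisfies

$$\int\phi\,\chi^aJ_a=-\int\chi^{a+1}\,\mathcal D\phi .$$

Both sides are analytic for $\operatorname{Re}a>0$ and continuous as $a\downarrow0$. Therefore

$$\int\phi\,J_0=-\int\chi\,\mathcal D\phi. \tag{16}$$

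Taking $\phi=e^{\mathrm i\operatorname{tr}(\mathbf S\mathbf X)}$ with singular $\mathbf S$ shows that $d\mu=J_0\,d\mathbf X$ is invisible.

*Its total variation.* Let $Z_a=\int\chi^a$. The top-degree part of $J_0=\mathcal D\chi$ is $-\gamma_n(2)\det\mathbf X$, so $\mathcal DJ_0=-\gamma_n(1)\gamma_n(2)$. Taking $\phi=J_0$ in (16) and applying the Cauchy–Schwarz inequality gives

$$\int|J_0|\le\sqrt{\gamma_n(1)\gamma_n(2)Z_0Z_1}. \tag{17}$$

*Its correlation with $F$.* Differentiating (15) at $a=0$ gives $\mathcal D\ln\det\mathbf X=\gamma_n'(0)/\det\mathbf X$. Shift by $\tau\mathbf I$ and differentiate in the direction $\mathbf g\mathbf g^{\mathsf T}$ to get

$$\mathcal DF=-\gamma_n'(0)\,F/\det(\mathbf X+\tau\mathbf I).$$

Let $Y$ be the mean of $\det(\mathbf X+\tau\mathbf I)$ under the density $\chi/Z_1$. By (16), the bound $F\ge1/L$, and Jensen's inequality, $\int F\,d\mu\ge\gamma_n'(0)Z_1/(LY)$. Since $F\le1/\lambda$, (9) and (17) give

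$$\mathsf b\ge\frac1{\kappa Y}\cdot\frac{\gamma_n'(0)}{\sqrt{\gamma_n(1)\gamma_n(2)}}\cdot\sqrt{\frac{Z_1}{Z_0}}. \tag{18}$$

*The three factors.* Directly from (15),

$$\frac{\gamma_n'(0)}{\sqrt{\gamma_n(1)\gamma_n(2)}}=\frac{2\sqrt6\,(n-1)!}{\sqrt{(n+1)!\,(n+3)!}}\ge\frac4{(n+3)^3}.$$

The matrix beta integral [21] is $Z_a=\Gamma_n(a+\frac{n+1}2)^2/\Gamma_n(2a+n+1)$, where $\Gamma_n(t)=\pi^{n(n-1)/4}\prod_{j=0}^{n-1}\Gamma(t-j/2)$. It gives

$$\frac{Z_1}{Z_0}=\frac{(n+3)(n+4)}{\binom{2n+2}{n+1}\binom{2n+4}{n+2}}\ge\left(\frac{n+3}{8\cdot4^n}\right)^2.$$

Under $\chi/Z_1$, the unordered eigenvalues $t_i$ of $\mathbf X$ have density proportional to $\prod_it_i(1-t_i)\prod_{i<j}|t_i-t_j|$. For this density, Aomoto's formula [22] states that

$$\mathbb E[t_1\cdots t_k]=\prod_{j=0}^{k-1}\frac{n+3-j}{2n+6-j}.$$

These are also the mixed moments of $n$ draws without replacement from $n+3$ ones and $n+3$ zeros. The product $\prod_i(t_i+\tau)$ is multilinear, so

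$$Y=\binom{2n+6}n^{-1}\sum_{j=0}^n\binom{n+3}j\binom{n+3}{n-j}(1+\tau)^j\tau^{n-j}.$$

Since $(j+l)(n-j+l)\ge l(n+l)$ for $l=1,2,3$, we have

$$\binom{n+3}j\binom{n+3}{n-j}\le\frac{(n+3)^3}6\binom nj^2 .$$

Moreover, $\binom{2n+6}n\ge4^n/(2n+6)$, and

$$\sum_j\binom nj^2(1+\tau)^j\tau^{n-j}\le\big(\sqrt{1+\tau}+\sqrt\tau\big)^{2n}=q^{-n}.$$

Hence $Y\le\frac13(n+3)^4(4q)^{-n}$. Substituting the three estimates into (18) and using $\varepsilon_n\le2q^n$ yields

$$\mathsf b\ge\frac{3q^n}{2\kappa(n+3)^6}\ge\frac{\varepsilon_n}{2\kappa(n+3)^6}.$$

This proves (i). ∎
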